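# A Parameter-Free Accelerated Golden Ratio Algorithm With Optimal Rates Under Unknown Local Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soe and Vetrivel (2026) proved an ergodic $\mathcal O(1/N^2)$ rate, without linesearch, for minimising $f(x)+g(Kx)+h(x)$ with $h$ locally smooth. Their methods require $f$ or $h$ to be globally strongly convex, and take the modulus and $\|K\|$ as inputs. They asked whether the modulus can be estimated adaptively. We answer this question with a linesearch-free golden-ratio algorithm that receives no constant of the problem. It assumes only that $f+h$ is strongly convex on compact sets and that $\nabla h$ is locally Hölder continuous. For locally smooth $h$, the objective residual is bounded by a term of order $\|K\|^2\|y^*\|^2/(\mu N^2)$, where $y^*$ is a multiplier, plus a term that decays at the accelerated linear rate. No logarithmic factor is lost, apart from a start-up cost that does not depend on the accuracy. The same algorithm retains the $\mathcal O(1/N^2)$ rate for the objective residual and the feasibility violation for every Hölder exponent $\nu\ge1/5$. This threshold is sharp for linear-span methods.

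## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb H_1}\ f(x)+g(Kx)+h(x).\tag{1.1}$$
Here $K:\mathbb H_1\to\mathbb H_2$ is a linear map between finite-dimensional real Hilbert spaces, $f$ and $g$ are proper, convex and lower semicontinuous, and $h:\mathbb H_1\to\mathbb R$ is convex and differentiable. Our hypotheses on curvature, both from above and from below, are local. On each compact convex set, $f+h$ is strongly convex with some modulus $\mu>0$, and
$$\|\nabla h(x)-\nabla h(x')\|\le L\|x-x'\|+M\|x-x'\|^\nu\tag{1.2}$$
for some $L,M\ge0$, where $\nu\in(0,1)$ is fixed. The case $M=0$ is local smoothness. None of $\mu,L,M,\nu,\|K\|$ is given to the algorithm.

For example, let $A$ be an injective matrix. Then the logistic loss of $Ax$ and the fidelity term $\|Ax-d\|_s^s$ with $1<s<2$ both satisfy these hypotheses. Neither is globally strongly convex, and the second is not locally smooth.

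## 2 Notation and preliminaries

We write $\mathbb B(x,R)$ for a closed ball and $\log$ for the logarithm to base 2. The letter $C$ denotes a positive absolute constant, and $C_\nu$ a positive constant depending only on $\nu$. Both may change from line to line. For a differentiable convex function $H$, put
$$D_H(x,x'):=H(x)-H(x')-\langle\nabla H(x'),x-x'\rangle\ge0.$$
The proximal map is $\operatorname{Prox}_{\tau f}(x):=\operatorname{argmin}_u\{f(u)+\|u-x\|^2/(2\tau)\}$. By its optimality condition, $u=\operatorname{Prox}_{\tau f}(z-\tau v)$ satisfies
$$\tau\big(f(u)-f(u')+\langle v,u-u'\rangle\big)\le\langle u-z,u'-u\rangle\qquad\forall u'\in\operatorname{dom}f.\tag{2.1}$$

### 2.1 Constrained form and penalty function

Problem (1.1) amounts to minimising $\Phi(x,w):=f(x)+h(x)+g(w)$ subject to $Kx=w$. The next two assumptions hold throughout.

**Assumption 2.1.** There is a saddle point $(x^*,w^*,y^*)$, that is,
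$$-K^*y^*\in\partial f(x^*)+\nabla h(x^*),\qquad y^*\in\partial g(w^*),\qquad Kx^*=w^*.$$
The proximal maps of $f$ and $g$, the gradient of $h$, and the values of $f,g,h$ can be evaluated.

**Assumption 2.2.** On every ball, (1.2) holds for some $L,M\ge0$. On every compact convex subset of $\operatorname{dom}f$, the function $f+h$ is strongly convex.

Put $\Phi^*:=\Phi(x^*,w^*)$ and fix any $b>0$ with $b\ge2\|y^*\|$. The number $b$ is used only in the analysis. The function
$$\widetilde F(x):=(f+h)(x)-(f+h)(x^*)+\langle K^*y^*,x-x^*\rangle$$
is closed, convex and nonnegative. By strict convexity it vanishes only at $x^*$, so its sublevel sets are compact [19, Corollary 8.7.1].

For $\sigma>0$, define
$$G_\sigma(x):=\min_w\Big\{g(w)+\frac\sigma2\|Kx-w\|^2\Big\},\qquad H_\sigma:=h+G_\sigma,\qquad P_\sigma:=f+H_\sigma.$$
The minimum is attained at $w_\sigma(x):=\operatorname{Prox}_{g/\sigma}(Kx)$, and we put $y_\sigma(x):=\sigma(Kx-w_\sigma(x))$. The Moreau envelope of $g$ appearing here is convex with a $\sigma$-Lipschitz gradient [1, Proposition 12.30]. Hence, by [15, Theorem 2.1.5],
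$$\nabla G_\sigma(x)=K^*y_\sigma(x),\qquad D_{G_\sigma}(x,x')\ge\frac1{2\sigma}\|y_\sigma(x)-y_\sigma(x')\|^2.\tag{2.2}$$
We measure progress by
$$E_\sigma(x):=P_\sigma(x)-\Phi^*+\frac{b^2}\sigma,\qquad e_\sigma(x):=P_\sigma(x)-\inf P_\sigma.$$

**Lemma 2.1.** *Let $x\in\operatorname{dom}f$, $w=w_\sigma(x)$ and $r=Kx-w$. Then:*

(i) $E_\sigma(x)\ge\widetilde F(x)+\frac b2\|r\|+\frac\sigma4\|r\|^2$ *and* $|\Phi(x,w)-\Phi^*|\le E_\sigma(x)$.

(ii) $P_\sigma$ *has a minimiser $x_\sigma$. Moreover,* $e_\sigma(x)\le E_\sigma(x)\le e_\sigma(x)+b^2/\sigma$ *and* $b^2/\sigma\le2E_\sigma(x)$.

(iii) $0\le P_{4\sigma}(x)-P_\sigma(x)\le6E_\sigma(x)$.

*Proof.* Since $y^*\in\partial g(w^*)$,
$$\Phi(x,w)-\Phi^*\ge\widetilde F(x)-\langle y^*,r\rangle\ge\widetilde F(x)-\tfrac b2\|r\|.\tag{2.3}$$
We have $E_\sigma(x)=\Phi(x,w)-\Phi^*+\frac\sigma2\|r\|^2+b^2/\sigma$ and $\frac\sigma4\|r\|^2+b^2/\sigma\ge b\|r\|$. This proves the first inequality in (i). The second follows from $-E_\sigma(x)\le-\frac b2\|r\|\le\Phi(x,w)-\Phi^*\le E_\sigma(x)$.

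By (i), $P_\sigma$ has compact sublevel sets, so it has a minimiser. By (2.3) and $P_\sigma(x^*)\le\Phi^*$,
$$-\frac{b^2}{8\sigma}\le\min P_\sigma-\Phi^*\le0,$$
which gives (ii). Finally, using $w$ as a trial point in $G_{4\sigma}(x)$ gives $0\le P_{4\sigma}(x)-P_\sigma(x)\le\frac{3\sigma}2\|r\|^2$. Thus (iii) follows from (i). ∎

The next lemma treats Hölder continuity as smoothness up to an error $\delta$, a device used by Nesterov [17]. Put
$$\ell(\delta):=L+M^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}.$$

**Lemma 2.2.** *Suppose that (1.2) holds on $\mathbb B(x^*,3R)$. Let $x,x'\in\mathbb B(x^*,R)$ and $\Delta y:=y_\sigma(x)-y_\sigma(x')$, and let $k>0$ satisfy $\|K^*\Delta y\|\le k\|\Delta y\|$. If $\delta>0$ and $Q\ge\ell(\delta)+\sigma k^2$, then*
$$D_{H_\sigma}(x,x')\le Q\|x-x'\|^2+\delta,\tag{2.4}$$
$$\|\nabla H_\sigma(x)-\nabla H_\sigma(x')\|^2\le128\,Q\,\big(D_{H_\sigma}(x,x')+\delta\big).\tag{2.5}$$

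*Proof.* Let $s=\|x-x'\|$, $q=\nabla h(x)-\nabla h(x')$ and $D=D_h(x,x')$. By convexity and the weighted AM–GM inequality,
$$D\le\langle q,x-x'\rangle\le Ls^2+Ms^{1+\nu}\le\ell(\delta)s^2+\delta.$$
By (2.2),
$$\|\Delta y\|^2/\sigma\le D_{G_\sigma}(x,x')+D_{G_\sigma}(x',x)=\langle K^*\Delta y,x-x'\rangle\le ks\|\Delta y\|.$$
Hence $\|\Delta y\|\le\sigma ks$ and $D_{G_\sigma}(x,x')\le\sigma k^2s^2$. This proves (2.4).

We next claim that $\|q\|^2\le64\ell(\delta)(D+\delta)$, and may assume $q\ne0$. By (1.2) there is $t\in(0,2R]$ with $Lt+Mt^\nu=\|q\|/2$. The point $u=x-tq/\|q\|$ lies in $\mathbb B(x^*,3R)$. Convexity of $D_h(\cdot,x')$ gives
$$0\le D_h(u,x')\le D+\langle\nabla h(u)-\nabla h(x'),u-x\rangle\le D-t\|q\|+t(Lt+Mt^\nu).$$
Thus $t\le2D/\|q\|$. By the choice of $t$, either $\|q\|\le4Lt$ or $\|q\|\le4Mt^\nu$. In the first case $\|q\|^2\le8LD$. In the second case $\|q\|^{1+\nu}\le8MD^\nu$, and the AM–GM inequality yields
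$$\|q\|^2\le64M^{2/(1+\nu)}D^{2\nu/(1+\nu)}\le64\ell(\delta)(D+\delta).$$
This proves the claim. Also $\|K^*\Delta y\|^2\le2\sigma k^2D_{G_\sigma}(x,x')$ by (2.2). Now (2.5) follows from $\|q+K^*\Delta y\|^2\le2\|q\|^2+2\|K^*\Delta y\|^2$. ∎

## 3 Background and motivation

For globally smooth $h$ and known constants, the $\mathcal O(1/N^2)$ rate under strong convexity is classical [2]; see [4] for a recent Nesterov-type scheme. The golden-ratio averaging of Malitsky [14], brought to primal–dual methods by Chang and Yang [3], allows step-sizes to be computed from past iterates. Soe and Vetrivel [21] used it to obtain acceleration under local smoothness. We recall their result.

**Theorem** ([21, Theorems 6.1 and 6.2]). *Let $h$ be locally smooth, let a saddle point exist, and let either $f$ or $h$ be globally strongly convex. Then the weighted averages generated by Algorithm 3 or Algorithm 4 of [21], respectively, satisfy*
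$$|\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*|\le\frac{P_4}{c_1(N^2+N)},\qquad\|K\widetilde x_N-\widetilde w_N\|\le\frac{P_4}{b\,c_1(N^2+N)}$$
*for some constants $c_1,P_4>0$.*

This result leaves three issues open. Both algorithms use $\|K\|$ and a valid global modulus, and estimating the modulus is posed as an open problem in [21, Section 8]. The constant $P_4$ is defined in part through the errors of the early iterates, so the dependence on $L/\mu$ is not identified. Gradients that are not locally Lipschitz are excluded. The later method of Soe [20] simplifies the step-size rule, but it also uses $\|K\|$ and has an $\mathcal O(1/N)$ rate.

Luo [13] obtained sharp estimates when $g$ is the indicator of a point and $\nabla h$ is Hölder continuous on the whole domain. They are of order $\|K\|^2/(\mu N^2)$, plus an accelerated linear term in the smooth case or a term of order $N^{-(1+3\nu)/(1-\nu)}$ in the Hölder case. That method uses a linesearch and takes $\mu$ and $\|K\|$ as inputs. Lan and Li [8] avoid both the linesearch and $\|K\|$, with the $\mathcal O(1/N)$ rate of the merely convex case.

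When the term $g(Kx)$ is absent, optimal adaptation to an unknown modulus is available. See Lan, Ouyang and Zhang [9], the bundle-level method of Jiang, Tang and Zhang [6], and the discussion of restart schemes in [7]. For linear constraints, Sujanani, Ghadimi and Wolkowicz [22] give parameter-free augmented Lagrangian methods with near-optimal bounds in the strongly convex case. For functional constraints, Lin and Zhang [11] adapt a prox-level penalty method to an unknown multiplier and growth modulus. Table 1 compares the closest results.

**Table 1.** Comparison of related methods.

| Method | Term $g(Kx)$ | No linesearch | $\mu$ unknown | $\Vert K\Vert$ unknown | Guarantee |
|---|---|---|---|---|---|
| Soe–Vetrivel [21] | general | ✓ | ✗ | ✗ | $\mathcal O(1/N^2)$, locally smooth $h$ |
| Luo [13] | affine constraint | ✗ | ✗ | ✗ | optimal, Hölder $\nabla h$ |
| Lan–Li [8] | bounded dual or linear constraints | ✓ | not exploited | ✓ | $\mathcal O(1/N)$ |
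| Jiang–Tang–Zhang [6] | absent | bundle method | ✓ | – | optimal, Hölder $\nabla h$ |
| This work | general | ✓ | ✓ | ✓ | Theorem 5.1, local assumptions |

The coupling term makes adaptation harder. The dual parameter $\sigma$ should reach the order $\mu N^2/\|K\|^2$, which is unknown. If it grows too fast, the error may increase. This is hard to detect, because the natural scale of the error, $\|y^*\|^2/\sigma$, is unknown too. Our main new ingredient is a schedule for $\sigma$ under which premature increases cost only a constant factor.

The rest of the paper is organised as follows.

- Section 4 constructs a linesearch-free subroutine for $P_\sigma$. It either lowers the objective or certifies approximate optimality.
- Section 5 gives the schedule and proves the main result, Theorem 5.1. It covers both cases of the theorem above with one algorithm. It also gives bounds of Luo's form for general $g$, under local assumptions, without linesearch and without knowledge of $\mu$.
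- Section 6 shows that the polynomial terms of the bound are sharp in $N$, and so is the threshold $\nu=1/5$.

Unlike the methods of [21], ours evaluates function values as well as gradients and proximal maps.

## 4 An accelerated adaptive golden ratio subroutine

In this section $\sigma$ is fixed, and we write $H=H_\sigma$ and $P=P_\sigma$. One call of the following subroutine is an *epoch*. A positive number divided by zero is read as $+\infty$.

---

**Algorithm 1** (one epoch)

**Input.** A centre $c\in\operatorname{dom}f$ and $\sigma,\lambda,\varepsilon,k>0$. Set $\psi=5/4$.

**Iteration 0.** Set $x_0=z_1=c$, $y_0=y_\sigma(c)$ and $v_0=\nabla h(c)+K^*y_0$. With
$$d(\tau):=\max_u\Big\{f(c)-f(u)+\langle v_0,c-u\rangle-\frac{\|u-c\|^2}{2\tau}\Big\},$$
set $\tau_0=\lambda\min\{1,4\varepsilon/d(\lambda)\}$.

**For** $n=1,2,\dots$ **do**

**Step 1** (Compute)
$$u_n=\operatorname{Prox}_{\tau_{n-1}f}(z_n-\tau_{n-1}v_{n-1}),\quad z_{n+1}=\frac{\psi-1}\psi u_n+\frac1\psi z_n,\quad x_n=\frac{nx_{n-1}+2u_n}{n+2}.$$

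**Step 2** (Compute)
$$w_n=\operatorname{Prox}_{g/\sigma}(Kx_n),\qquad y_n=\sigma(Kx_n-w_n),\qquad v_n=\nabla h(x_n)+K^*y_n.$$

**Step 3** (Update) With $D_n=D_H(x_{n-1},x_n)$, set
$$\tau_n=\min\Big\{\frac{n+1}n\tau_{n-1},\ \frac{4nD_n+\varepsilon}{32\|v_n-v_{n-1}\|^2}\Big\},\qquad A_n=\sum_{i=1}^n\tau_i.\tag{4.1}$$
If $y_n\ne y_{n-1}$, replace $k$ by $\max\{k,\ \|K^*y_n-K^*y_{n-1}\|/\|y_n-y_{n-1}\|\}$.

**Step 4** (Test) Let $c_n$ minimise $P$ over $\{x_0,\dots,x_n\}$. If $P(c_n)<P(c)-\varepsilon$, return $c_n$ with the label *descent*. Otherwise, if $A_n\ge32\lambda$, return $c_n$ with the label *certificate*.

---

**Remark 4.1.** The maximum in $d(\lambda)$ is attained at $\operatorname{Prox}_{\lambda f}(c-\lambda v_0)$. Hence every iteration, including iteration 0, uses each of $\nabla h$, $\operatorname{Prox}_f$, $\operatorname{Prox}_g$, $K$ and $K^*$ once, together with a bounded number of function values. All step-sizes are explicit, and no trial step is rejected.

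**Remark 4.2.** Step 1 and the form of (4.1) follow the auto-conditioned fast gradient method of Li and Lan [10], which combines Malitsky's averaging with Nesterov's. That method calibrates its first step-size by a linesearch. The formula for $\tau_0$ avoids this, which matters because we restart many times. Replacing $g$ by its envelope is Nesterov's smoothing [16]. Continuation in $\sigma$ is used, for example, in [23, 24].

In the analysis we continue the recursions past the stopping time when convenient. Note that $v_n=\nabla H(x_n)$. Put
$$a_n:=u_n-z_n,\qquad V_n(u):=\tfrac52\|z_{n+1}-u\|^2+\tfrac18\|a_n\|^2.$$

**Lemma 4.1.** *For all $n\ge1$ and $u\in\operatorname{dom}f$,*
$$\tau_n\Big[\frac{n+2}2\big(P(x_n)-P(u)\big)-\frac n2\big(P(x_{n-1})-P(u)\big)\Big]\le V_n(u)-V_{n+1}(u)+\frac{\tau_n\varepsilon}8.\tag{4.2}$$

*Proof.* Let $\rho_n=\tau_n/\tau_{n-1}\le2$. Apply (2.1) to $u_{n+1}$ with $u'=u$, and to $u_n$ with $u'=u_{n+1}$. Multiply the second inequality by $\rho_n$ and add. This gives
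$$\begin{aligned}\tau_n\big(f(u_n)-f(u)+\langle v_n,u_n-u\rangle\big)\le{}&\langle a_{n+1},u-u_{n+1}\rangle+\rho_n\langle a_n,u_{n+1}-u_n\rangle\\&-\tau_n\langle v_n-v_{n-1},u_{n+1}-u_n\rangle.\end{aligned}\tag{4.3}$$
We have $z_{n+2}=z_{n+1}+\frac15a_{n+1}$ and $u_{n+1}-u_n=a_{n+1}-\frac45a_n$. Expanding a square for the first term, and using Young's inequality for the other two, we obtain
$$\begin{aligned}\langle a_{n+1},u-u_{n+1}\rangle&=\tfrac52\|z_{n+1}-u\|^2-\tfrac52\|z_{n+2}-u\|^2-\tfrac9{10}\|a_{n+1}\|^2,\\ \rho_n\langle a_n,a_{n+1}-\tfrac45a_n\rangle&\le\tfrac58\|a_{n+1}\|^2,\\ -\tau_n\langle v_n-v_{n-1},u_{n+1}-u_n\rangle&\le\tfrac18\|a_{n+1}\|^2+\tfrac18\|a_n\|^2+4\tau_n^2\|v_n-v_{n-1}\|^2.\end{aligned}$$
Since $\frac9{10}-\frac58\ge\frac14$, rule (4.1) shows that the right side of (4.3) is at most
$$V_n(u)-V_{n+1}(u)+\tau_n\Big(\frac n2D_n+\frac\varepsilon8\Big).$$
For the left side, use $u_n=x_n+\frac n2(x_n-x_{n-1})$. By convexity of $f$ and $H$,
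$$f(u_n)\ge f(x_n)+\tfrac n2\big(f(x_n)-f(x_{n-1})\big),$$
$$\langle v_n,u_n-u\rangle\ge H(x_n)-H(u)+\tfrac n2\big(H(x_n)-H(x_{n-1})+D_n\big).$$
The terms in $D_n$ cancel, and (4.2) follows. ∎

**Lemma 4.2.** *Every point $x_n$ computed in the epoch lies in $\mathbb B(c,15\sqrt{\lambda\varepsilon})$. If the epoch returns $c^+$ with a certificate, then*
$$P(c)-\varepsilon\le P(c^+)\le P(u)+\frac{\|u-c\|^2}{2\lambda}+\frac\varepsilon4\qquad\forall u\in\operatorname{dom}f.\tag{4.4}$$

*Proof.* The function maximised in $d(\tau_0)$ is $1/\tau_0$-strongly concave, vanishes at $c$, and is maximal at $u_1$. Since $d$ is nondecreasing,
$$\|a_1\|^2\le2\tau_0d(\tau_0)\le2\tau_0d(\lambda)\le8\lambda\varepsilon.$$
As $z_2=c+a_1/5$, it follows that $V_1(u)\le5\|u-c\|^2+3\lambda\varepsilon$.

Suppose that $P(c_n)\ge P(c)-\varepsilon$, and sum (4.2) over the indices $1,\dots,n$. On the left, $P(c)-P(u)$ has coefficient $-\tau_1/2\ge-\lambda$. The coefficients of $P(x_i)-P(u)$ for $1\le i\le n$ are nonnegative, because $(i+1)\tau_{i+1}\le(i+2)\tau_i$, and they add up to $A_n+\tau_1/2$. The left side is therefore at least $A_n(P(c_n)-P(u))-\lambda\varepsilon$. Hence
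$$A_n\big(P(c_n)-P(u)\big)+V_{n+1}(u)\le5\|u-c\|^2+4\lambda\varepsilon+A_n\varepsilon/8.\tag{4.5}$$
If $A_n\ge32\lambda$, dividing by $A_n$ gives (4.4).

If the epoch does not stop at iteration $n$, then (4.5) holds and $A_n<32\lambda$. Taking $u=c$ gives $V_{n+1}(c)\le40\lambda\varepsilon$. Since $u_{n+1}=z_{n+2}+\frac45a_{n+1}$, the Cauchy–Schwarz inequality yields
$$\|u_{n+1}-c\|^2\le\big(\tfrac25+\tfrac{128}{25}\big)V_{n+1}(c)\le225\lambda\varepsilon.$$
The same bound holds for $u_1=c+a_1$. Each $x_n$ is a convex combination of $c,u_1,\dots,u_n$, which proves the first assertion. ∎

The radius in Lemma 4.2 does not involve $L$ or $M$, so local constants can be used without circularity. Put
$$\Gamma(\lambda,\varepsilon):=\big(M^2\lambda^{1+\nu}/\varepsilon^{1-\nu}\big)^{1/(1+3\nu)}.$$

**Lemma 4.3.** *Suppose that $\mathbb B(c,15\sqrt{\lambda\varepsilon})\subseteq\mathbb B(x^*,R)$ and that (1.2) holds on $\mathbb B(x^*,3R)$. At any moment, the number of iterations performed by the epoch is at most*
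$$C\Big(1+\sqrt{\lambda(L+\sigma k^2)}+\Gamma(\lambda,\varepsilon)\Big),$$
*where $k$ has its current value.*

*Proof.* It suffices to bound any $n\ge1$ such that iteration $n$ has been completed without stopping. Put $Q=\ell(\varepsilon/n)+\sigma k^2$. For $1\le i\le n$, Lemma 2.2 applies to the points $x_{i-1},x_i$ with this $Q$ and $\delta=\varepsilon/i$.

We first show that $\tau_0\ge\min\{\lambda,3/(4Q)\}$. Suppose not. Let $u$ attain $d(\lambda)$, and use $c+(\tau_0/\lambda)(u-c)$ as a trial point in $d(\tau_0)$. Convexity of $f$ gives
$$d(\tau_0)\ge(\tau_0/\lambda)\,d(\lambda)=4\varepsilon,$$
where the equality holds because $\tau_0<\lambda$. Since $x_1=c+\frac23a_1$, inequality (2.4) yields
$$\begin{aligned}P(x_1)-P(c)&\le\tfrac23\big(f(u_1)-f(c)+\langle v_0,a_1\rangle\big)+D_H(x_1,c)\\&\le-\tfrac23d(\tau_0)-\frac{\|a_1\|^2}{3\tau_0}+\tfrac49Q\|a_1\|^2+\varepsilon\le-\tfrac53\varepsilon.\end{aligned}$$
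The epoch would then have stopped at iteration 1, a contradiction.

By (2.5), the second entry of the minimum defining $\tau_i$ is at least $i/(2^{12}Q)\ge(i+1)/(2^{13}Q)$. By induction,
$$\tau_i\ge(i+1)\min\{\lambda,1/(2^{13}Q)\}\qquad(0\le i\le n).$$
Since $A_n<32\lambda$, we obtain
$$n^2\le64+2^{19}\lambda(L+\sigma k^2)+2^{19}\lambda M^{2/(1+\nu)}(n/\varepsilon)^{(1-\nu)/(1+\nu)}.$$
If the last term is at most $n^2/2$, then $n\le C(1+\sqrt{\lambda(L+\sigma k^2)})$. Otherwise, solving for $n$ gives $n\le2^{20}\Gamma(\lambda,\varepsilon)$. ∎

## 5 The parameter-free accelerated algorithm

We now chain epochs together and let $\sigma$ grow. The *state* is $(c,\sigma,\lambda,\varepsilon,k)$. The number $\lambda$ is a guess for $1/\mu$, and $k$ is a running estimate of $\|K\|$.

---

**Algorithm 2** (parameter-free accelerated golden ratio algorithm)

**Input.** An integer $N\ge1$, a point $c_0$ with a subgradient $\xi_0\in\partial f(c_0)$, and arbitrary $\sigma_0,\lambda_0,k_0>0$. Choose $\varepsilon_0>0$ with $\varepsilon_0\ge\lambda_0\|\xi_0+\nabla H_{\sigma_0}(c_0)\|^2$. Start from the state $(c_0,\sigma_0,\lambda_0,\varepsilon_0,k_0)$. Let $J$ be the least positive integer with $\lambda_0\sigma_0k_0^2\ge4^{-J}N^2$.

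**A stage with budget $B$** runs epochs from the current state until $\lceil B\rceil$ iterations have been spent. After each completed epoch, $c$ is replaced by the returned point, and
$$(\lambda,\varepsilon)\leftarrow\begin{cases}(2\lambda,\,2\varepsilon)&\text{after a descent},\\(\lambda,\,\varepsilon/2)&\text{after a certificate}.\end{cases}\tag{5.1}$$
An epoch interrupted by the end of the stage changes only $k$.

**Step 1.** Run a stage with budget $N$.

**Step 2.** For $j=J,J-1,\dots,1$, run stage $j$ with budget $B_j=N/J+N/j^2$. If afterwards $\lambda\sigma k^2<4^{1-j}N^2$, perform a *raise*:
$$\varepsilon\leftarrow\varepsilon+P_{4\sigma}(c)-P_\sigma(c),\qquad\sigma\leftarrow4\sigma.\tag{5.2}$$

**Output.** $\widehat x_N=c$ and $\widehat w_N=w_\sigma(c)$.

---

**Remark 5.1.** One may take $c_0=\operatorname{Prox}_f(u)$ and $\xi_0=u-c_0$ for any $u$. Count the initialisation and each raise as one iteration. If $J\le N$, the whole run takes at most $7N$ iterations.

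**Remark 5.2.** Rule (5.1) is a guess-and-check scheme of the kind used in [6, 9]. The certify-or-improve alternative, and the use of $\varepsilon/\lambda$ as the measure of progress, are as in Jiang, Tang and Zhang [6].

**Remark 5.3.** The numbers $\lambda,\sigma,k$ never decrease. Induction therefore gives
$$\lambda\sigma k^2\ge4^{-j}N^2\quad\text{throughout stage }j,\qquad\lambda\sigma k^2\ge N^2\quad\text{at the end of the run}.\tag{5.3}$$

We now fix the constants of the analysis, in the following order. None of them depends on $N$.

1. $Y_0$ is any number with $Y_0\ge\max\{\varepsilon_0,2E_{\sigma_0}(c_0)\}$.
2. $\mu>0$ is a modulus of strong convexity of $f+h$ on the compact convex set $S:=\{\widetilde F\le25Y_0\}$.
3. $\bar\lambda$ is the least number of the form $2^i\lambda_0$, with $i\ge0$ an integer, such that $\bar\lambda\ge5/\mu$. Thus $\bar\lambda\le\max\{\lambda_0,10/\mu\}$.
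4. $L$ and $M$ are constants for (1.2) on $\mathbb B(x^*,3R)$, where $R:=80\sqrt{\bar\lambda Y_0}$.

We also put
$$\bar k:=\max\{k_0,\|K\|\},\quad\kappa:=1+\bar\lambda(L+\sigma_0\bar k^2),\quad\Lambda:=1+\log\frac{\bar\lambda}{\lambda_0},\quad\chi:=1+\log\frac{\bar k}{k_0},$$
$$p:=\frac{1+3\nu}{1-\nu},\qquad\gamma:=\frac{2\nu}{1-\nu},\qquad\bar M:=(M^2\bar\lambda^{1+\nu})^{1/(1-\nu)}.$$
At all times $k_0\le k\le\bar k$. With each state we associate
$$\theta:=\bar\lambda/\lambda,\qquad Y:=\max\{\varepsilon,2E_\sigma(c)\}.$$
A state is *admissible* if $\theta\ge1$, $e_\sigma(c)\le\theta\varepsilon$ and $Y\le25Y_0$.

**Lemma 5.1.**

(i) *The initial state is admissible, with $Y\le Y_0$.*

(ii) *An epoch started from an admissible state satisfies the hypotheses of Lemma 4.3. It leads to an admissible state and does not increase $Y$.*

(iii) *From any state, an epoch does not increase $E_\sigma(c)$. A raise multiplies each of $E_\sigma(c)$ and $Y$ by at most $7$. If $\theta\ge1$, a raise preserves the inequality $e_\sigma(c)\le\theta\varepsilon$.*

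*Proof.* Whenever $Y\le25Y_0$, Lemma 2.1(i) shows that both $c$ and $x_\sigma$ lie in $S$. On this set $P_\sigma$ is $\mu$-strongly convex.

(i) The vector $s_0=\xi_0+\nabla H_{\sigma_0}(c_0)$ is a subgradient of $P_{\sigma_0}$ at $c_0$. Hence $e_{\sigma_0}(c_0)\le\|s_0\|^2/(2\mu)\le(\bar\lambda/\lambda_0)\varepsilon_0$.

(ii) Since $c\in S$, we have $\frac\mu2\|c-x^*\|^2\le\widetilde F(c)\le25Y_0$, so $\|c-x^*\|\le5\sqrt{\bar\lambda Y_0}$. Also $15\sqrt{\lambda\varepsilon}\le75\sqrt{\bar\lambda Y_0}$. Thus Lemma 4.3 applies. An interrupted epoch affects neither admissibility nor $Y$.

After a descent, the old values satisfy $\varepsilon<e_\sigma(c)\le\theta\varepsilon$. Since $\theta$ is a power of two, $\theta\ge2$, and so the new value of $\theta$ is at least $1$. The product $\theta\varepsilon$ is unchanged and $e_\sigma(c)$ decreases. The new tolerance satisfies $2\varepsilon<2e_\sigma(c)\le Y$.

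After a certificate, apply (4.4) with $u=c+t(x_\sigma-c)$ and $t=\lambda\mu/(1+\lambda\mu)$. Since $t^2/\lambda=\mu t(1-t)$, strong convexity gives
$$e_\sigma(c^+)\le\frac{e_\sigma(c)}{1+\lambda\mu}+\frac\varepsilon4\le\frac{e_\sigma(c^+)+\varepsilon}{1+\lambda\mu}+\frac\varepsilon4.$$
Therefore
$$e_\sigma(c^+)\le\frac\varepsilon4+\frac{5\varepsilon}{4\lambda\mu}\le\frac{(1+\theta)\varepsilon}4\le\theta\,\frac\varepsilon2.$$
In both cases $P_\sigma(c^+)\le P_\sigma(c)$. Hence $Y$ does not increase, and the new state is admissible.

(iii) The first claim holds because $x_0=c$ is a candidate in Step 4 of Algorithm 1. For a raise, let $\Delta=P_{4\sigma}(c)-P_\sigma(c)$, so that $0\le\Delta\le6E_\sigma(c)\le3Y$ by Lemma 2.1(iii). The raise adds $\Delta$ to $\varepsilon$ and at most $\Delta$ to $E_\sigma(c)$. It also adds at most $\Delta$ to $e_\sigma(c)$, because $\min P_{4\sigma}\ge\min P_\sigma$. The remaining claims follow. ∎

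**Lemma 5.2** (progress in one stage). *There are an absolute constant $C_1\ge1$ and a constant $C_2$, depending only on $\nu$, with the following property. Let a stage with budget $B\ge3C_1\Lambda$ start from an admissible state with value $Y$. Let $\lambda,k,\theta,Y^+$ be the values at its end. Then*
$$Y^+\le4\theta\,2^{-m}Y+\frac{2b^2}\sigma+C_2\theta^{-\gamma}\bar MB^{-p},\qquad m:=\frac B{3C_1\big(1+\sqrt{\lambda(L+\sigma k^2)}\big)}.\tag{5.4}$$

*Proof.* Let $\varepsilon$ be the final tolerance, and put $t=1+\log(Y/\varepsilon)\ge1$. List the epochs of the stage, ending with the interrupted one, which may be empty. The last has parameters $(\lambda,\varepsilon)$. By Lemma 5.1, all states in the stage are admissible and all tolerances are at most $Y$.

There are at most $\Lambda-1$ descents. By (5.1), the number of certificates exceeds the number of descents by at most $\log(Y/\varepsilon)$. Hence there are at most $t+2\Lambda$ epochs.

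Fix an integer $s\ge0$, and consider the epochs whose first parameter is $2^{-s}\lambda$. They are consecutive, and their tolerances halve from one to the next. Rule (5.1) never increases the ratio of the tolerance to the first parameter, so these tolerances lie in $[2^{-s}\varepsilon,Y]$. Thus there are at most $t+s$ such epochs. Numbering them backwards by $i=0,1,\dots$, the $i$-th has tolerance at least $2^{i-s}\varepsilon$. Summing the bound of Lemma 4.3 gives
$$B\le C\Big[t+2\Lambda+\sqrt{\lambda(L+\sigma k^2)}\sum_{s\ge0}(t+s)2^{-s/2}+\Gamma(\lambda,\varepsilon)\sum_{s,i\ge0}2^{-\frac{2\nu s+(1-\nu)i}{1+3\nu}}\Big].$$
Both series converge. Hence, for an absolute $C_1\ge1$,
$$B\le C_1t\big(1+\sqrt{\lambda(L+\sigma k^2)}\big)+C_1\Lambda+C_\nu\Gamma(\lambda,\varepsilon).$$
The middle term is at most $B/3$, so one of the other two is at least $B/3$. In the first case $t\ge m$. In the second we solve for $\varepsilon$. In either case,
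$$\varepsilon\le2^{1-m}Y+C_\nu(M^2\lambda^{1+\nu})^{1/(1-\nu)}B^{-p}.$$
Admissibility and Lemma 2.1(ii) give $Y^+\le2\theta\varepsilon+2b^2/\sigma$. Since $\theta(M^2\lambda^{1+\nu})^{1/(1-\nu)}=\theta^{-\gamma}\bar M$, we obtain (5.4). ∎

From now on we assume that
$$\frac NJ\ge48C_1(\Lambda+\sqrt\kappa)\qquad\text{and}\qquad7C_2\bar M\Big(\frac JN\Big)^p\le Y_0.\tag{5.5}$$
Since $J=\mathcal O(\log N)$, there is an $N_0$ such that (5.5) holds for all $N\ge N_0$. Under (5.5), every budget is at least $3C_1\Lambda$.

We shall use the inequality $\frac{\alpha+\alpha'}{\beta+\beta'}\ge\min\{\frac\alpha\beta,\frac{\alpha'}{\beta'}\}$ for positive numbers. Together with (5.5), it shows that every admissible state reached by the algorithm satisfies
$$\frac{N/J}{3C_1(1+\sqrt{\kappa/\theta})}\ge16\min\{\Lambda,\sqrt\theta\}\ge8(1+\log\theta).\tag{5.6}$$

Consider a stage that starts from an admissible state and is followed by a raise. We call the raise *regular* if $m\ge8(1+\log\theta)$, with $m$ and $\theta$ as in (5.4). The algorithm cannot test this condition. The next lemma shows that it can fail only in the last few stages.

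**Lemma 5.3.** *Assume (5.5). Let stage $j$ start from an admissible state with value $Y$, end with the value $\theta$, and be followed by a raise.*

(i) *If the raise is regular, the state after it is admissible. Its values $Y'$ and $\sigma'$ satisfy*
$$Y'\le\frac Y8+\frac{56b^2}{\sigma'}+7C_2\theta^{-\gamma}\bar MB_j^{-p}.\tag{5.7}$$

(ii) *If the raise is not regular, then $2^j\le C(1+\log\theta)^2$.*

*Proof.* (i) Regularity gives $4\theta2^{-m}\le1/64$. Hence (5.7) follows from (5.4), Lemma 5.1(iii) and $\sigma'=4\sigma$. By Lemma 2.1(ii), $56b^2/\sigma'\le14b^2/\sigma_0\le14Y_0$. The last term of (5.7) is at most $Y_0$, by (5.5) and $B_j\ge N/J$. Thus $Y'\le(25/8+15)Y_0\le25Y_0$. The other two conditions for admissibility follow from Lemma 5.1.

(ii) Since a raise follows, $\sqrt{\lambda\sigma k^2}<2^{1-j}N$ at the end of the stage. Also $\lambda L\le\kappa/\theta$. Therefore
$$m\ge\frac{N/J+N/j^2}{3C_1\big(1+\sqrt{\kappa/\theta}+2^{1-j}N\big)}\ge\min\Big\{\frac{N/J}{3C_1(1+\sqrt{\kappa/\theta})},\ \frac{2^{j-1}}{3C_1j^2}\Big\}.$$
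By (5.6), failure of regularity forces $2^j/j^2<48C_1(1+\log\theta)$. Since $j^2\le C2^{j/2}$, the assertion follows. ∎

### 5.1 Rate of convergence

By Lemma 5.3(ii), the raises from the first irregular one onwards multiply the error by at most a constant times a power of $1+\log\theta$. On the other hand, (5.3) shows that a guess $\lambda=\bar\lambda/\theta$ improves the lower bound on $\sigma$ by the factor $\theta$. The proof below shows that this gain pays for that loss.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let $N$ satisfy (5.5). Then Algorithm 2 performs at most $7N$ iterations, and*
$$|\Phi(\widehat x_N,\widehat w_N)-\Phi^*|\le\mathcal E_N,\qquad\|K\widehat x_N-\widehat w_N\|\le\frac{2\mathcal E_N}b,$$
*where*
$$\mathcal E_N:=C\,Y_0\,2^{-N/(12C_1\sqrt\kappa)}+C\,\frac{\bar\lambda\,\bar k^2b^2}{N^2}+C_\nu\,(M^2\bar\lambda^{1+\nu})^{\frac1{1-\nu}}\Big(\frac{\chi^2}N\Big)^{\frac{1+3\nu}{1-\nu}}.\tag{5.8}$$
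*Here $\bar\lambda\le\max\{\lambda_0,10/\mu\}$ and $\bar k=\max\{k_0,\|K\|\}$. The constants $C$ and $C_1$ are absolute, and $C_\nu$ depends only on $\nu$.*

*Proof.* Condition (5.5) implies $J\le N$, so the iteration count is that of Remark 5.1. By Lemma 2.1(i), it suffices to prove $E_\sigma(c)\le\mathcal E_N$ for the final state. Put
$$T_1=Y_02^{-N/(12C_1\sqrt\kappa)},\qquad T_2=\bar\lambda\bar k^2b^2/N^2,\qquad T_3=\bar MN^{-p}.$$

*The first stage.* Let $Z_0$ and $\theta_0$ be the values of $Y$ and $\theta$ after Step 1. At that time $\lambda(L+\sigma_0k^2)\le\kappa/\theta_0$. The exponent $m$ of this stage is therefore at least $N/(6C_1\sqrt\kappa)$. By (5.6), it is also at least $8(1+\log\theta_0)$. Using the average of these two bounds in (5.4), we find
$$Z_0\le\theta_0^{-1}T_1+\frac{2b^2}{\sigma_0}+C_2\theta_0^{-\gamma}T_3.\tag{5.9}$$

*The regular raises.* By Lemmas 5.1 and 5.3(i), all states are admissible until the first irregular raise, if there is one. Let $q\ge0$ be the number of raises before it, or the total number of raises if all are regular. For $1\le i\le q$, suppose that the $i$-th raise follows stage $j_i$, and let $Z_i,\theta_i$ be the values of $Y,\theta$ just after it. The penalty parameter is then $4^i\sigma_0$.

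Between raises $Y$ does not increase, and $B_j\ge N/j^2$. Hence (5.7) gives
$$Z_i\le\frac{Z_{i-1}}8+\frac{56b^2}{4^i\sigma_0}+7C_2\theta_i^{-\gamma}j_i^{2p}T_3.$$
Unrolling this recursion and using (5.9), we obtain
$$Z_q\le\theta_0^{-1}T_1+\frac{112b^2}{4^q\sigma_0}+C_\nu T_3\Big(\theta_0^{-\gamma}+\sum_{i=1}^q8^{i-q}\theta_i^{-\gamma}j_i^{2p}\Big).\tag{5.10}$$

*The remaining raises.* If an irregular raise occurs, let $j$ be the stage just before the first one, and let $\lambda,\sigma,k,\theta$ be the values at the end of that stage. Otherwise put $j=0$ and take the final values. In both cases, (5.3) and Lemma 5.3(ii) give
$$\sigma=4^q\sigma_0,\qquad\lambda\sigma k^2\ge4^{-j}N^2,\qquad2^j\le C(1+\log\theta)^2,\qquad1\le\theta\le\theta_i\ \ (0\le i\le q).\tag{5.11}$$
At this moment $E_\sigma(c)\le Z_q$, and at most $j$ raises remain. Lemma 5.1(iii) bounds their effect without requiring admissibility. The final value of $E_\sigma(c)$ is therefore at most $7^jZ_q$. It remains to multiply each term of (5.10) by $7^j$.

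By (5.11), $28^j\le C(1+\log\theta)^{10}\le C\theta$. Consequently
$$7^j\theta_0^{-1}T_1\le CT_1,\qquad7^j\,\frac{b^2}\sigma\le28^j\,\frac{\lambda k^2b^2}{N^2}\le\frac{28^j}\theta\,T_2\le CT_2.\tag{5.12}$$
This completes the proof when $M=0$.

For the last term, fix $1\le i\le q$. Just before the $i$-th raise, the product $\lambda\sigma k^2$ was smaller than $4^{1-j_i}N^2$. Between then and the moment described by (5.11), it has grown by a factor of at most $\theta_i4^{q-i+1}(\bar k/k_0)^2$. Hence
$$j_i\le j+2+(q-i)+\tfrac12\log\theta_i+\log(\bar k/k_0)\le C\chi\,(1+q-i)(1+\log\theta_i),$$
where we used $j\le C(1+\log\theta_i)$, a consequence of (5.11). We also have $7^j\le C(1+\log\theta_i)^6$ for $0\le i\le q$. Since $\gamma>0$, the function $s\mapsto s^{-\gamma}(1+\log s)^{6+2p}$ is bounded on $[1,\infty)$. It follows that
$$7^j\Big(\theta_0^{-\gamma}+\sum_{i=1}^q8^{i-q}\theta_i^{-\gamma}j_i^{2p}\Big)\le C_\nu+C_\nu\chi^{2p}\sum_{l\ge0}8^{-l}(1+l)^{2p}\le C_\nu\chi^{2p}.$$
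Together with (5.10) and (5.12), this gives $7^jZ_q\le CT_1+CT_2+C_\nu\chi^{2p}T_3$, which is (5.8). ∎

The horizon $N$ need not be chosen in advance.

**Corollary 5.1.** *Run Algorithm 2 from the same input for $N=1,2,4,\dots$, skipping those $N$ for which $J>N$. After $T$ iterations in total, let $(x,w)$ be the most recent output. Then, as $T\to\infty$,*
$$|\Phi(x,w)-\Phi^*|+\|Kx-w\|=\mathcal O\Big(T^{-\min\{2,\,\frac{1+3\nu}{1-\nu}\}}\Big).$$
*The rate is $\mathcal O(1/T^2)$ if $h$ is locally smooth, and also if $\nabla h$ is locally Hölder continuous with exponent $\nu\ge1/5$.*

*Proof.* Doubling $N$ increases $J$ by at most one, so no horizon is skipped after the first run. If the last completed run has horizon $N$, then $T\le7(1+2+\dots+2N)\le28N$. For $T\ge28N_0$, Theorem 5.1 therefore applies with $N\ge T/28$. Finally, $p\ge2$ exactly when $\nu\ge1/5$, and for locally smooth $h$ we may take $M=0$. ∎

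**Remark 5.4** (complexity). Suppose that $\mu,L,M$ are global constants, and that the initial guesses are small enough that $\lambda_0\le5/\mu$, $k_0\le\|K\|$ and $\sigma_0\|K\|^2\le L+\mu$. Then $\mathcal E_N\le\eta$ is reached in
$$\mathcal O\Big(N_0+\sqrt{1+\frac L\mu}\,\log\Big(2+\frac{Y_0}\eta\Big)+\frac{\|K\|\,b}{\sqrt{\mu\eta}}+\chi^2\Big(\frac{M^2}{\mu^{1+\nu}\eta^{1-\nu}}\Big)^{\frac1{1+3\nu}}\Big)$$
iterations. By (5.5), the start-up cost may be taken as
$$N_0=\mathcal O\Big(W\log\Big(2+\frac W{\sqrt{\lambda_0\sigma_0k_0^2}}\Big)\Big),\qquad W:=\Lambda+\sqrt\kappa+(\bar M/Y_0)^{1/p}.$$
The implied constants depend only on $\nu$, and they are absolute if $M=0$. Guesses that are too small thus enter only through logarithms. The factor $\chi^2$ affects only the Hölder term. It equals $1$ if $\|K\|$ is known, as in [13, 21], and we take $k_0=\|K\|$.

## 6 Lower bounds

A *linear-span method* starts from the origin. Each of its queries and outputs is a linear combination of the results of earlier calls to $\nabla h$, $\operatorname{Prox}_{tf}$, $\operatorname{Prox}_{tg}$, $K$ and $K^*$. The coefficients and the parameters $t$ are arbitrary. Algorithm 2 and the methods of [21] are of this type when started at the origin.

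The constructions below are of a known kind; see Ouyang and Xu [18] for (i) and Guzmán and Nemirovski [5] for (ii). We include short proofs so that they can be compared directly with (5.8).

**Proposition 6.1.** *Let $\mu,k,b,M>0$, $\nu\in(0,1)$ and $n=N+2$. Let $f=\frac\mu2\|\cdot\|^2$ on $\mathbb R^n$.*

(i) *There is an instance with $h=0$, $\|K\|\le k$ and $2\|y^*\|\le b$ with the following property. Every pair $(x,w)$ with $w\in\operatorname{dom}g$ that a linear-span method produces from at most $N$ products with $K$ satisfies*
$$\|Kx-w\|\ge\frac{k^2b}{8\mu n^2}.$$

(ii) *There is an instance with $g=0$ and $K=0$, satisfying (1.2) globally with $L=0$, with the following property. Every pair $(x,w)$ that a linear-span method produces from at most $N$ gradients satisfies*
$$\Phi(x,w)-\Phi^*\ge C_\nu^{-1}(M^2/\mu^{1+\nu})^{1/(1-\nu)}\,n^{-p}.$$

*Proof.* In this proof subscripts denote coordinates, and $\mathbf 1=(1,\dots,1)$.

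(i) Put $a=kb/(4\mu n^{3/2})$ and $(Kx)_i=\frac k2(x_i-x_{i-1})$, with $x_0=0$. Then $\|K\|\le k$. Let $g$ be the indicator of the point $(ka/2,0,\dots,0)$. The solution is $x^*=a\mathbf 1$, with multiplier $y_i^*=-2\mu a(n-i+1)/k$. Hence $\|y^*\|\le b/2$.

After $t$ products with $K$, all available vectors are supported on the first $t+1$ coordinates. Thus $x_n=0$, and the coordinates of $Kx-w$ sum to $-ka/2$. It follows that $\|Kx-w\|\ge ka/(2\sqrt n)=k^2b/(8\mu n^2)$.

(ii) Define $G,\rho>0$ by $\rho=G/(12\mu n^2)$ and $2G\rho^{-\nu}=M$. Put
$$\phi(u)=\max_{1\le i\le n}(u_i-2\rho i),\qquad h(x)=G\min_u\Big\{\phi(u)+\frac{\|u-x\|^2}{2\rho}\Big\}.$$
Then $\nabla h(x)=Gs$, where $u=\operatorname{Prox}_{\rho\phi}(x)$ and $s=(x-u)/\rho\in\partial\phi(u)$ lies in the unit simplex. Therefore
$$\|\nabla h(x)-\nabla h(x')\|\le G\min\{2,\|x-x'\|/\rho\}\le M\|x-x'\|^\nu.$$
Suppose that $x$ is supported on the first $t$ coordinates. Then $u_i\in[-\rho,0]$ for $i>t$. For $i\ge t+2$ this gives $u_i-2\rho i<u_{t+1}-2\rho(t+1)$, so $s_i=0$. Each gradient thus adds at most one coordinate to the support, and the output has $x_n=0$.

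Since $\phi$ is $1$-Lipschitz, the output satisfies
$$(f+h)(x)\ge G\big(\phi(x)-\rho/2\big)\ge-3G\rho n=-\frac{G^2}{4\mu n}.$$
At the point $-\frac G{\mu n}\mathbf 1$, the objective is at most $-G^2/(2\mu n)$. The residual is therefore at least $G^2/(4\mu n)$. Substituting $G^{1-\nu}=M/(2(12\mu n^2)^\nu)$ completes the proof. ∎

In both families, the initial residual and gradient at $c_0=0$ stay bounded as $N$ grows, so one value of $Y_0$ serves for all $N$. Under the conditions of Remark 5.4, part (i) matches the second term of (5.8) in the feasibility bound, up to an absolute constant. Part (ii) matches the third term up to $C_\nu\chi^{2p}$. In particular, for $\nu<1/5$ no linear-span method has a dimension-free $\mathcal O(1/N^2)$ guarantee. The exponent $N/\sqrt\kappa$ in the first term has the order of the classical lower bound for smooth strongly convex minimisation [15, Theorem 2.1.13].

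## 7 Conclusion

The $\mathcal O(1/N^2)$ rate of [21] for problem (1.1) can be attained without linesearch, without knowledge of the strong convexity modulus or of $\|K\|$, and without global strong convexity. Local smoothness can be relaxed to local Hölder continuity of the gradient with exponent $1/5$, and no further within the class of linear-span methods. The bound is explicit in the local constants. The results are theoretical: we have not optimised the absolute constants or tested the method numerically.

Three questions remain.

- **Avoiding function values.** Steps 3 and 4 of Algorithm 1, the formula for $\tau_0$ and the raise (5.2) use function values. We do not know whether (5.8) is attainable from gradients and proximal maps alone.
- **The factor $\chi$.** When $M>0$ and $\|K\|$ is unknown, the Hölder term carries a power of $1+\log(\bar k/k_0)$. This factor may be removable.
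- **Restricted domains.** As in [21], we assume that $h$ is finite everywhere. It would be useful to treat functions that blow up at the boundary of their domain, such as the Kullback–Leibler term without background. Relative smoothness [12] may be a suitable framework.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] A. Chambolle and T. Pock, On the ergodic convergence rates of a first-order primal–dual algorithm, *Math. Program.* 159 (2016).

[3] X. Chang and J. Yang, A golden ratio primal–dual algorithm for structured convex optimization, *J. Sci. Comput.* 87 (2021).

[4] L. Condat, A. Sadiev and P. Richtárik, A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization, arXiv:2604.09245.

[5] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015).

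[6] L. Jiang, K. Tang and Z. Zhang, Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness, arXiv:2607.11878.

[7] I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov, Universal restart-free proximal acceleration with upper and lower curvature adaptation, arXiv:2611.41731.

[8] G. Lan and T. Li, Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers, arXiv:2410.01979.

[9] G. Lan, Y. Ouyang and Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139.

[10] T. Li and G. Lan, A simple uniformly optimal method without line search for convex optimization, arXiv:2310.10082.

[11] Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization II: Function-constrained optimization, arXiv:2609.03251.

[12] H. Lu, R. M. Freund and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, *SIAM J. Optim.* 28 (2018).

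[13] H. Luo, A universal accelerated primal-dual method for convex optimization problems, arXiv:2211.04245.

[14] Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.* 184 (2020).

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] Y. Nesterov, Smooth minimization of non-smooth functions, *Math. Program.* 103 (2005).

[17] Y. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015).

[18] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[20] S. Soe, An adaptive primal–dual algorithm with an application to distributed convex optimisation, arXiv:2612.10517.

[21] S. Soe and V. Vetrivel, Two adaptive accelerated golden ratio primal–dual algorithms with an application to Poisson imaging problem, arXiv:2607.08174.

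[22] A. Sujanani, S. Ghadimi and H. Wolkowicz, Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods, arXiv:2608.03170.

[23] Q. Tran-Dinh, Proximal alternating penalty algorithms for constrained convex optimization, arXiv:1711.01367.

[24] Y. Xu, Y. Yan, Q. Lin and T. Yang, Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$, arXiv:1607.03815.
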